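# Prices or Quotas for Collective Memory: Which Convex Effort Schedules Guarantee a Pure Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Memory Market Game, agents preserve or suppress past events, and a softmax rule turns the resulting scores into visibility. We ask how a platform that does not know the agents' stakes should price or ration effort so that a pure equilibrium exists. Among continuous convex cost schedules with a compact feasible set, we characterize those that guarantee existence for every record, population, eligibility pattern and stake profile. Each schedule gives this guarantee exactly up to a critical softmax gain. The critical gain is infinite if and only if feasible effort is free and the feasible set is tropically convex. With separate free allowances for the two kinds of effort, this means that suppression may be pooled across events, while preservation must be capped event by event. For budgeted power costs with equal unit costs, we compute the critical gain both when spending is charged and when it is only rationed. Charged power costs steeper than quadratic can fail at every gain, with two agents, three events and arbitrarily small stakes.

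## I. INTRODUCTION

A platform that lets users influence what is displayed must decide what that influence costs. It can sell promotion, issue a budget of tokens, or give each user one vote, up or down, on each item. Usually it must choose without knowing who will take part or how much they care. A basic requirement is that the resulting competition have an outcome from which nobody wants to move.

Wadhwa and Sultana [1] describe this competition by the Memory Market Game (MMG). Their design problem compares softmax gains $\lambda$ and cost exponents $1+\tau$ at a pure equilibrium, but they leave open whether one exists at every such pair. We allow arbitrary stakes and ask which cost schedules guarantee a pure equilibrium in every market. We call those schedules *safe*.

The paper has four results, all for continuous convex costs on compact feasible sets. First, a convexity condition in exponentiated efforts is necessary and sufficient for safety, and it holds precisely up to a critical gain. Second, the schedules safe at every gain are exactly the free quotas with a tropically convex feasible set. Fractional up/down voting is one of them, and any positive price rules a schedule out. Third, we find the critical gain of the power schedule of [1] with equal unit costs, and of its token version. Once agents can act on two events, the charged schedule has a positive critical gain only for $0<\tau\le1$, whereas the token version has one for every $\tau>0$. Fourth, for every $\tau>1$ and every gain, we give a two-agent MMG with arbitrarily small stakes and no pure equilibrium. The necessity results range over all eligibility sets and, except for the fourth, may use large stakes.

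*Related literature:* The closest existence theorems make cost curvature dominate the stakes. This is the approach of [1, Theorem 2], of Monroe and Waggoner [2, Proposition 1] for the softmax voting mechanism of [3], and of Drousiotis, Spirakis and Nikoletseas [4, Theorem 3.5] for logit contests. Those conditions are sufficient only, and they fail as stakes grow. Ours does not involve the stakes and is also necessary, although it relies on bounded effort. It is known that linear costs can force mixing in a logit contest [5], [6].

The form of our question comes from other classes of games. Harks and Klimm [7] characterize the cost functions that guarantee pure equilibria in weighted congestion games. Gopalakrishnan, Marden and Wierman [8] do the same for cost-sharing rules.

Several tools are borrowed. Changing variables to weights or shares is standard in contests [9] and logit pricing [10], and our sufficiency proof uses that idea. The main work is the converse. Tropical convexity is developed in [11], obtained as a limit of ordinary convexity in [12], and combined with ordinary convexity in [13], [14]. We also use the log-sum formula of discrete choice [15] and the self-decomposability of the logistic law [16].

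## II. MEMORY MARKETS WITH GENERAL SCHEDULES

### A. Agents, events and weights

A *market* has finitely many agents and a finite set $\mathcal E$ of at least two events. Event $j$ has importance $\omega_j\ge0$. Agent $i$ chooses a signed effort $y_i(j)$ for each event in its eligibility set $\mathcal E_i\subseteq\mathcal E$, and its effort elsewhere is zero. Positive effort preserves and negative effort suppresses. Given a gain $\lambda>0$ and a capacity $M>0$, the weight $W_j$ and visibility $x_j$ of event $j$ are

$$
W_j=\exp\Big(\lambda\omega_j+\lambda\sum_i y_i(j)\Big),\qquad x_j=\frac{MW_j}{Z},\qquad Z=\sum_{k\in\mathcal E}W_k .
$$

A common factor in the weights has no effect. Any positive no-effort weights can therefore be realized with nonnegative importances.

### B. Schedules, payoffs and safety

*Schedules:* A schedule of dimension $d\ge1$ is a pair $(Y,T)$. All schedules in this paper satisfy the following.

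**(A1)** The feasible set $Y\subset\mathbb R^d$ is compact and convex, contains $0$, and is not $\{0\}$.

**(A2)** The cost $T:Y\to[0,\infty)$ is continuous and convex, with $T(0)=0$.

We put $T=+\infty$ outside $Y$. A schedule is a *quota* if $T=0$ on $Y$. An agent using a schedule of dimension $d$ has $d$ eligible events, listed in some order.

*Payoffs:* Agent $i$, with schedule $(Y_i,T_i)$ and arbitrary real stakes $\gamma_i(j)$, chooses $y_i\in Y_i$ and receives

$$
U_i=\sum_{j\in\mathcal E}\gamma_i(j)x_j-T_i(y_i).
$$

As in [1], a pure Nash equilibrium is called a Memory Market Equilibrium (MME).

The game of [1] corresponds to the *power schedule*

$$
T^\tau(y)=\sum_{j=1}^d\big(c_r(y_j^+)^{1+\tau}+c_f(y_j^-)^{1+\tau}\big),\qquad Y^\tau=\{y:T^\tau(y)\le B\},
$$

where $\tau\ge0$, $c_r,c_f,B>0$, and $y^\pm$ are the positive and negative parts of $y$. There preservation and suppression are separate variables. Using both on one event is strictly dominated, so the pure equilibria are the same. The *token schedule* is the quota on $Y^\tau$: the budget still applies, but spending is not deducted from utility.

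**Definition 1 (Safety).** A schedule is *safe at gain $\lambda$* if every market with gain $\lambda$ in which all agents use it has an MME. The numbers of agents and events, the eligibility sets, the importances, the stakes and the capacity are unrestricted.

Logarithms, exponentials and the maximum $\vee$ act on vectors coordinatewise, and $\mathbf 1$ is the all-ones vector. Convex functions may take the value $+\infty$, so convexity of a function includes convexity of its domain.

## III. STRUCTURE OF SAFE SCHEDULES

Only score differences affect visibility, so we add a coordinate $0$ for the events on which an agent cannot act. For $a\in\mathbb R^{d+1}$ and $t\in(0,\infty)^{d+1}$, both indexed by $0,\dots,d$, put

$$
\widehat T(a)=T(a_1-a_0,\dots,a_d-a_0),\qquad \Phi(t)=\widehat T(\lambda^{-1}\ln t).
$$

The function $\widehat T$ is convex, lower semicontinuous and invariant under adding multiples of $\mathbf 1$. We denote its domain by $\widehat Y$. The condition that decides safety is the following.

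**$(\mathrm C_\lambda)$** For every $k\in\{0,\dots,d\}$, the function $\Phi$ is convex on the slice $\{t:t_k=1\}$.

Thus cost must be convex in relative weights, whichever event is the unit of account. Write $a\oplus_\lambda b=\lambda^{-1}\ln(e^{\lambda a}+e^{\lambda b})$.

**Lemma 1 (Equivalent forms).** *The following are equivalent:*

*(i) $(\mathrm C_\lambda)$ holds;*

*(ii) $t\mapsto t_k\Phi(t)$ is convex on $(0,\infty)^{d+1}$ for every $k$;*

*(iii) for all $a,b\in\widehat Y$ and every $k$,*

$$
\widehat T(a\oplus_\lambda b)\le\alpha_k\widehat T(a)+(1-\alpha_k)\widehat T(b),\qquad \alpha_k=\frac{e^{\lambda a_k}}{e^{\lambda a_k}+e^{\lambda b_k}}. \tag{1}
$$

*Proof.* Since $\Phi$ is invariant under positive scaling, $t_k\Phi(t)=t_k\Phi(t/t_k)$ is the perspective of the restriction of $\Phi$ to the slice. Hence (i) and (ii) are equivalent. A positively homogeneous function is convex exactly when it is subadditive. Subadditivity of $t_k\Phi(t)$ at the points $e^{\lambda a}$ and $e^{\lambda b}$, divided by $e^{\lambda a_k}+e^{\lambda b_k}$, is (1). ∎

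### A. The characterization

A nonconvex decision problem does not by itself prevent equilibrium. To prevent it, we find a target that the agent will never choose and let the other agents push it toward that target. The next lemma supplies the target. In it, $u$ stands for the agent's effort and $z$ for the push.

**Lemma 2 (An unattainable target).** *Let $I$ be finite. Let $\Psi$ be continuous and convex on a nonempty compact convex set $D\subset\mathbb R^I$, and $+\infty$ elsewhere. Suppose $t\mapsto\Psi(\ln t)$ is not convex on $(0,\infty)^I$. Then there are $w,u^*\in\mathbb R^I$ such that, with $P=\{j:w_j>0\}$, no pair $(u,z)\in D\times\mathbb R^I$ satisfies both of the following:*

*(a) $u$ maximizes $u'\mapsto\sum_jw_je^{u'_j+z_j-u_j^*}-\Psi(u')$ over $D$;*

*(b) $z_j=0$ for $j\notin P$, and $\operatorname{sign}z_j=\operatorname{sign}(u_j^*-u_j)$ for $j\in P$.*

*Proof.* Let $H$ be the convex hull of $\{(e^u,\Psi(u)):u\in D\}$, a compact subset of $(0,\infty)^I\times\mathbb R$. By nonconvexity, some $(t^0,\ell^0)\in H$ has $\ell^0<\Psi(\ln t^0)$.

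A proper closed convex function is the supremum of its affine minorants. Hence some affine minorant of $\Psi$ exceeds $\ell^0$ at $\ln t^0$. Its slope $w$ satisfies

$$
\langle w,\ln t^0\rangle-\ell^0>\langle w,u\rangle-\Psi(u)\qquad\text{for all }u\in D.
$$

Let $(e^{u^*},\ell^*)$ maximize $\langle w,\ln t\rangle-\ell$ over $(t,\ell)\in H$. Then every $u\in D$ satisfies

$$
\Psi(u)-\ell^*>\sum_jw_j(u_j-u_j^*). \tag{2}
$$

The directional derivative at this maximizer toward $(e^u,\Psi(u))$ is nonpositive, so also

$$
\Psi(u)-\ell^*\ge\sum_jw_j\big(e^{u_j-u_j^*}-1\big). \tag{3}
$$

Now suppose $(u,z)$ satisfies (a) and (b). The objective in (a) is linear in $(e^{u'},\Psi(u'))$, so its maximum is unchanged when that pair ranges over all of $H$. Comparison with $(e^{u^*},\ell^*)$ gives

$$
\Psi(u)-\ell^*\le\sum_jw_je^{z_j}\big(e^{u_j-u_j^*}-1\big). \tag{4}
$$

From (3) and (4),

$$
\sum_{j\in P}w_j(e^{z_j}-1)\big(e^{u_j-u_j^*}-1\big)\ge0 .
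$$

By (b), each term is negative unless $u_j=u_j^*$. Thus $u_j=u_j^*$ on $P$, and $z=0$. Outside $P$ we have $w_j\le0$, so $e^s-1\ge s$ turns (4) into $\Psi(u)-\ell^*\le\sum_jw_j(u_j-u_j^*)$. This contradicts (2). ∎

**Theorem 1 (Safe schedules).** *Assume (A1)–(A2) and fix $\lambda>0$.*

*(i) If every agent's schedule satisfies $(\mathrm C_\lambda)$, the market has an MME. The schedules may differ between agents.*

*(ii) If a schedule of dimension $d$ violates $(\mathrm C_\lambda)$, some market with at most $2d+1$ agents, all using that schedule, has no MME.*

*In particular, a schedule is safe at $\lambda$ if and only if it satisfies $(\mathrm C_\lambda)$.*

*Proof.* (i) Let agent $i$ choose $t=(1,e^{\lambda y_i})$ in place of $y_i$. Its new strategy set is compact, and it is convex by $(\mathrm C_\lambda)$ with $k=0$. With the other agents fixed,

$$
U_i=\frac{\langle h,t\rangle}{\langle q,t\rangle}-\Phi(t)
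$$

for vectors $h$ and $q$ independent of $t$. For $j\ge1$, $q_j>0$ is the weight of the $j$th eligible event without $i$'s effort, and $q_0\ge0$ is the total weight of the other events. For any real $\ell$, the inequality $U_i\ge\ell$ is equivalent to

$$
\sum_{k=0}^dq_k\,t_k\Phi(t)+\ell\langle q,t\rangle-\langle h,t\rangle\le0 .
$$

The left side is convex by Lemma 1(ii), so $U_i$ is quasi-concave in $t$. A game with finitely many players, nonempty compact convex Euclidean strategy sets, and continuous payoffs quasi-concave in own strategy has a pure equilibrium [17].

(ii) Let convexity fail on the slice $t_k=1$. Agent $A$ chooses effort $y$ on events $1,\dots,d$. Add an event $0$ and set $y_0=0$. Put $I=\{0,\dots,d\}\setminus\{k\}$ and $u_j=\lambda(y_j-y_k)$ for $j\in I$.

The map $y\mapsto u$ is a linear bijection. Define $\Psi(u)=T(y)$, so that $\Psi(\ln t)$ is the restriction of $\Phi$ to the slice. Lemma 2 provides $w$, $u^*$ and $P$.

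*Auxiliary agents.* By (A1), the projection of $Y$ on some coordinate is an interval of positive length. Each auxiliary agent applies that coordinate to one *working event*, and its other $d-1$ coordinates to filler events of its own. Its *signal* is $\lambda$ times its working effort, measured from the midpoint of that interval. Signals range over an interval $[-\delta,\delta]$ with $\delta>0$.

For each $j\in P$, add a new event $j'$ and two auxiliary agents. The *sensor* works on $j'$ and has signal $s_j$. The *actuator* works on $j$ and has signal $z_j$. Set $z_j=0$ for $j\in I\setminus P$. Finally, add an event $o$ on which nobody acts. There are $1+2|P|\le2d+1$ agents.

*Weights and stakes.* Take $M=1$ and a small $\varepsilon>0$. Choose importances so that, up to a common factor,

$$
W_k=e^{\lambda y_k},\qquad W_j=\varepsilon e^{\lambda y_j+z_j-u_j^*}\ \ (j\in I),\qquad W_{j'}=\varepsilon e^{s_j}\ \ (j\in P),\qquad W_o=\varepsilon,
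$$

and every filler has no-effort weight $\varepsilon^2$. Then $Z=W_k+O(\varepsilon)$ uniformly over profiles, and $W_k$ is bounded away from $0$ and $\infty$. All stakes are zero except these:

- agent $A$ has stake $w_j/\varepsilon$ in each $j\in I$;
- sensor $j$ has stake $-\varepsilon^{-3}$ in $j$ and $\varepsilon^{-2}$ in $k$;
- actuator $j$ has stake $\varepsilon^{-3}$ in $j'$ and $-\varepsilon^{-3}$ in $o$.

Write $h_j=u_j+z_j-u_j^*$. Then

$$
U_A=\frac{W_k}{Z}\sum_{j\in I}w_je^{h_j}-\Psi(u). \tag{5}
$$

Each auxiliary agent receives $-\varepsilon^{-2}N/Z$ less its cost, where

$$
N=W_k(e^{h_j}-1)\ \text{ for sensor }j,\qquad N=1-e^{s_j}\ \text{ for actuator }j .
$$

In both cases $N$ is a continuous function of the other agents' efforts and does not involve $\varepsilon$.

*Passing to the limit.* Suppose these markets have MMEs along a sequence $\varepsilon\to0$. The profile space is compact and independent of $\varepsilon$, so we may assume the equilibria converge. By uniform convergence in (5), the limit $(u,z)$ satisfies condition (a) of Lemma 2.

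Consider an auxiliary agent whose limiting $N$ is positive and whose limiting signal is below $\delta$. Let it deviate to a point of $Y$ with signal $\delta$. For small $\varepsilon$, its working weight rises by at least a positive constant times $\varepsilon$, and its filler weights change by $O(\varepsilon^2)$. If $Z'$ is the new total weight, its gain before costs is $\varepsilon^{-2}N(Z'-Z)/(ZZ')$. This tends to $+\infty$ while costs are bounded, a contradiction. So a positive limiting $N$ forces the limiting signal $\delta$. In the same way, a negative limiting $N$ forces $-\delta$.

Fix $j\in P$ and consider the limit profile.

- If $h_j>0$, then $s_j=\delta$, hence $z_j=-\delta$, and $u_j-u_j^*=h_j+\delta>0$.
- If $h_j<0$, then $s_j=-\delta$, hence $z_j=\delta$, and $u_j-u_j^*=h_j-\delta<0$.
- If $h_j=0$, then $z_j=u_j^*-u_j$.

Condition (b) holds in each case, contrary to Lemma 2. The market therefore has no MME for all sufficiently small $\varepsilon$. ∎

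The auxiliary agents have no stake in the events they act on. They spend only to change the common denominator. Large stakes cannot be avoided in general, because [1, Theorem 2] gives existence for quadratic costs and small stakes. For a quota, all stakes can be scaled down without changing best responses.

### B. The critical gain

Let $\xi_\lambda$ be a logistic random variable, with $\Pr(\xi_\lambda\le s)=(1+e^{-\lambda s})^{-1}$. Integrating its tail gives the log-sum formula [15], which is the first of the identities

$$
a\oplus_\lambda b=\mathbb E\big[a\vee(b+\xi_\lambda\mathbf 1)\big],\qquad \alpha_k=\Pr(b_k+\xi_\lambda\le a_k). \tag{6}
$$

**Proposition 1 (Critical gain).** *Under (A1)–(A2), each schedule has a number $\lambda^*\in[0,\infty]$ such that it is safe at $\lambda>0$ if and only if $\lambda\le\lambda^*$.*

*Proof.* By Theorem 1 and Lemma 1, safety is equivalent to (1). Since $\widehat T$ is lower semicontinuous, the safe gains form a closed subset of $(0,\infty)$. It remains to pass from a safe gain $\lambda$ to any $\mu\in(0,\lambda)$.

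The logistic law is self-decomposable [16]: $\xi_\mu$ has the law of $\xi_\lambda+\eta$ for some independent $\eta$, which is then integrable. To check this, recall that $\xi_\lambda$ has characteristic function $\prod_{l\ge1}(1+s^2/(l\lambda)^2)^{-1}$. Each quotient

$$
\frac{1+s^2/(l\lambda)^2}{1+s^2/(l\mu)^2}=\frac{\mu^2}{\lambda^2}+\frac{1-\mu^2/\lambda^2}{1+s^2/(l\mu)^2}
$$

is the characteristic function of a mixture of a point mass and a Laplace law. Lévy's continuity theorem, applied to their product, gives $\eta$.

By (6), $a\oplus_\mu b=\mathbb E[a\oplus_\lambda(b+\eta\mathbf 1)]$. Apply Jensen's inequality to $\widehat T$, and then apply (1) at gain $\lambda$ to $a$ and $b+\eta\mathbf 1$. We have $\widehat T(b+\eta\mathbf 1)=\widehat T(b)$, and the expected coefficient of $\widehat T(a)$ is

$$
\Pr(b_k+\eta+\xi_\lambda\le a_k)=\Pr(b_k+\xi_\mu\le a_k).
$$

This is (1) at gain $\mu$. ∎

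## IV. SAFETY AT EVERY GAIN

A platform may wish to tune its gain without revisiting its schedule. Call $Y$ *tropically convex*, in the max-plus convention, if

$$
y\vee(y'-s\mathbf 1)\in Y\qquad\text{for all }y,y'\in Y\text{ and }s\ge0. \tag{7}
$$

**Theorem 2 (Only tropical quotas).** *Under (A1)–(A2), a schedule is safe at every gain if and only if it is a quota and its feasible set is tropically convex.*

*Proof.* After subtracting a common multiple of $\mathbf 1$ and exchanging them if needed, any two points of $\widehat Y$ have the form $(0,y)$ and $(0,y')-s\mathbf 1$ with $y,y'\in Y$ and $s\ge0$. Thus (7) says exactly that $\widehat Y$ is closed under $\vee$.

Suppose the schedule is a quota satisfying (7), and let $a,b\in\widehat Y$. By (6), $a\oplus_\lambda b$ is the mean of a random point of the closed convex set $\widehat Y$. It lies in $\widehat Y$, so both sides of (1) vanish for every $\lambda$.

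Conversely, suppose (1) holds at every gain. As $\lambda\to\infty$, $a\oplus_\lambda b\to a\vee b$. Lower semicontinuity gives $\widehat T(a\vee b)\le\max\{\widehat T(a),\widehat T(b)\}<\infty$, which proves (7).

If $b_k>a_k$ for some $k$, then $\alpha_k\to0$, and the same limit gives $\widehat T(a\vee b)\le\widehat T(b)$. Take $b=s\mathbf 1$ with $s>\min_ka_k$. Since $\widehat T(b)=T(0)=0$, we obtain $\widehat T(a\vee s\mathbf 1)=0$. Letting $s$ decrease to $\min_ka_k$ gives $\widehat T(a)=0$. ∎

Preservation and suppression enter the scores symmetrically, but (7) treats them differently. Call a nonempty compact convex subset of $\mathbb R^d_+$ an *allowance* if, with each of its points, it contains every smaller nonnegative vector.

**Corollary 1 (Preservation versus suppression).** *Let $Y_r$ and $Y_f$ be allowances, not both $\{0\}$. The quota on*

$$
Y=\{y:\ y^+\in Y_r,\ y^-\in Y_f\}
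$$

*is safe at every gain if and only if $Y_r$ is a box $\prod_j[0,\bar r_j]$. There is no further condition on $Y_f$.*

*Proof.* The maps $y\mapsto y^\pm$ are continuous and coordinatewise convex, so $Y$ satisfies (A1). Suppose $Y_r$ is a box, and let $\tilde y=y\vee(y'-s\mathbf 1)$ as in (7). Then $\tilde y\le\bar r$ and $\tilde y^-\le y^-$, so $\tilde y\in Y$.

Conversely, (7) with $s=0$ makes $Y_r=Y\cap\mathbb R_+^d$ closed under $\vee$. It then contains the vector of its coordinatewise maxima, and so it is a box. ∎

Agents may therefore spread suppression tokens over events as they please, whereas a binding shared budget for preservation fails at high gain. The quota on $[-1,1]^d$, which gives each agent one divisible vote up or down per event, is safe at every gain.

## V. THE PLATFORM'S CHOICE OF COST CURVATURE

### A. Critical gains of power and token schedules

Put $p=1+\tau$. For $0<\tau\le1$ define, with the convention $r^0=1$,

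$$
\theta(\tau)=\min\Big\{(r^p+s^p)^{1/p}:\ 0\le r,s\le\tau,\ \ (\tau-r)(\tau-s)\le r^{1-\tau}s^{1+\tau}\Big\}. \tag{8}
$$

The pair $(\tau,0)$ is admissible, and no pair with $r,s<\tau/2$ is. Hence $\tau/2\le\theta(\tau)\le\tau$.

**Theorem 3 (Exact critical gains).** *Let $c_r=c_f=c$, and let $\bar y=(B/c)^{1/p}$ be the largest affordable effort on one event.*

*(i) The power schedule has*

$$
\lambda^*\bar y=\begin{cases}\tau,& d=1,\\ \theta(\tau),& d\ge2\text{ and }0<\tau\le1,\\ 0,& d\ge2\text{ and either }\tau=0\text{ or }\tau>1.\end{cases}
$$

*(ii) For every $\tau\ge0$, the token schedule has $\lambda^*=\infty$ if $d=1$, and $\lambda^*\bar y=2^{1/p}\tau$ if $d\ge2$.*

*Proof.* Write $R=\lambda\bar y$, $u_j=\ln(t_j/t_0)$ and $F(t)=\sum_{j=1}^d|u_j|^p$. For both schedules, the domain of $\Phi$ is the cone $K=\{F\le R^p\}$. On $K$, $\Phi=c\lambda^{-p}F$ in case (i) and $\Phi=0$ in case (ii).

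Consider an affinely parametrized segment in the slice $t_k=1$, with dots denoting derivatives. Each $u_j$ vanishes either identically or at most once, since $t_j-t_0$ is affine. Put $v_j=\dot u_j$ and $v_0=0$. Then $\dot t_j/t_j=v_j-v_k$, so $\ddot u_j=2v_jv_k-v_j^2$. Where none of $u_1,\dots,u_d$ vanishes,

$$
\ddot F/p=Q_k(u,v):=\sum_{j=1}^d|u_j|^{\tau-1}\big[(\tau-u_j)v_j^2+2u_jv_jv_k\big]. \tag{9}
$$

Every $v\in\mathbb R^d$ arises from some direction in the slice.

*Power schedule: reduction.* Condition $(\mathrm C_\lambda)$ implies

$$
Q_k(u,v)\ge0\quad\text{for all }k,\text{ all }v,\text{ and all }u\text{ with }\|u\|_p<R\text{ and no zero coordinate.} \tag{10}
$$

The case $k=0$ of (10) is equivalent to $R\le\tau$. This settles $\tau=0$.

Conversely, suppose (10) holds, so that $0<R\le\tau$. The function $|\ln t|^p$ is convex on $(0,e^\tau]$. Hence $K$ and $\{F<R^p\}$ have convex slices at $t_0=1$ and are convex cones. Take a segment in $\{F<R^p,\ t_k=1\}$ whose endpoints have no vanishing $u_j$. Along it, $F$ is $C^1$ and $\ddot F\ge0$ except at finitely many points, so $F$ is convex. Such endpoints are dense in the slice of $K$, and $(\mathrm C_\lambda)$ follows by continuity.

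*Power schedule: evaluation.* Let $0<R\le\tau$ and $k\ge1$. Minimizing (9) over the $v_j$ with $j\ne k$ shows that $Q_k(u,\cdot)\ge0$ exactly when

$$
|u_k|^{\tau-1}(\tau+u_k)\ge\sum_{j\ne k}\frac{|u_j|^p}{\tau-u_j}.
$$

For $d=1$ the sum is empty and the inequality holds, so $\lambda^*\bar y=\tau$.

For $d\ge2$, fix $r=|u_k|$ and $s=(\sum_{j\ne k}|u_j|^p)^{1/p}$. The left side is smallest at $u_k=-r$. The right side has supremum $s^p/(\tau-s)$, approached by concentrating on one positive coordinate. Thus (10) becomes

$$
(\tau-r)(\tau-s)\ge r^{1-\tau}s^{1+\tau}\qquad\text{whenever }r,s>0\text{ and }r^p+s^p<R^p. \tag{11}
$$

For $\tau>1$ this fails as $r\to0$ with $s$ fixed. For $\tau\le1$ it holds when $R\le\theta(\tau)$, by (8). If $\theta(\tau)<R\le\tau$, slightly increasing both coordinates of a minimizer in (8) violates (11). This proves (i).

*Token schedule: upper bound.* Here $(\mathrm C_\lambda)$ is equivalent to convexity of the slice $t_0=1$ of $K$. For $d=1$ that slice is an interval. Let $d\ge2$, and suppose $a:=2^{-1/p}R>\tau$.

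The point with $u=(a,a,0,\dots,0)$ has $F=R^p$, and $|\ln t|^p$ is strictly concave near $e^a$. For small $h>0$, the two points obtained by setting $(t_1,t_2)=(e^a\pm h,e^a\mp h)$ therefore have $F<R^p$. A small common increase in $t_1$ keeps both in $K$ and moves their midpoint out of $K$. So the schedule is unsafe.

*Token schedule: lower bound.* Let $\tau>0$. We claim that on any segment in $\{t_0=1,\ F<2\tau^p\}$, the function $F$ attains its maximum at an endpoint.

Discard the coordinates $u_j$ that vanish identically, and consider points where no remaining coordinate vanishes. Put $b_j=|u_j|^{\tau-1}u_jv_j$ and $b=\sum_jb_j$. Then

$$
\dot F/p=b,\qquad \ddot F/p=\sum_j(\tau-u_j)\frac{b_j^2}{|u_j|^p}.
$$

The second expression is nonnegative unless some coordinate, say $u_1$, exceeds $\tau$. In that case put $s=(\sum_{j\ne1}|u_j|^p)^{1/p}$. By the power-mean inequality and compactness,

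$$
u_1+s\le2(F/2)^{1/p}\le2\tau-\eta,
$$

where $\eta>0$ depends only on the segment. So $\alpha=u_1-\tau$ and $\beta=\tau-s$ satisfy $0<\alpha<\beta\le\tau$ and $\beta-\alpha\ge\eta$. The Cauchy–Schwarz inequality gives $(b-b_1)^2\le s^p\sum_{j\ne1}b_j^2/|u_j|^p$. Since $s<\tau<u_1$,

$$
\tau^p\ddot F/p\ \ge\ \beta(b-b_1)^2-\alpha b_1^2\ \ge\ -\frac{\alpha\beta}{\beta-\alpha}\,b^2\ \ge\ -\frac{\tau^2}{\eta}\,b^2 .
$$

Hence, for some constant $L>0$, we have $\ddot F+L\dot F^2\ge0$ except at finitely many points. The $C^1$ function $e^{LF}$ is then convex along the segment, which proves the claim.

Now let $R<2^{1/p}\tau$ and $\|u\|_p,\|u'\|_p\le R$. For $\zeta\in[0,1]$, let $m(\zeta)$ be the maximum of $F$ on the segment from $(1,e^{\zeta u})$ to $(1,e^{\zeta u'})$. The function $m$ is continuous and $m(0)=0$. By the claim, it takes no value in $(R^p,2\tau^p)$. Therefore $m(1)\le R^p$, and the slice of $K$ is convex. Proposition 1 covers $R=2^{1/p}\tau$. ∎

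The thresholds are the same for all $d\ge2$. If budgets differ, Theorem 1(i) guarantees an MME up to the smallest of the agents' critical gains. For $\tau>1$ and $d\ge2$, the two schedules have the same feasible set, so the loss of safety at low gain comes entirely from charging for effort.

### B. Failure with small stakes

Theorem 3 relies on the markets of Theorem 1(ii), whose stakes are large. For steep costs, a much smaller market already fails.

**Theorem 4 (No equilibrium under steep costs).** *Let $\tau>1$. Fix any $\lambda,M,c_r,c_f,B_A,B_B>0$ and any $g\in(0,B_A/M)$. Let agents $A$ and $B$ use power schedules with budgets $B_A$ and $B_B$. Take three events $0,1,2$ of equal importance, and set*

$$
\mathcal E_A=\{1,2\},\qquad\mathcal E_B=\{2\},\qquad\gamma_A=(0,g,\rho g)=-\gamma_B .
$$

*For some $\rho\in(0,1)$, this market has no MME.*

*Proof.* Let $\rho\in[0,1]$. Write $y=(y_1,y_2)$ for $A$'s effort and $z$ for $B$'s. Before costs, $A$ receives $G$ and $B$ receives $-G$, where

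$$
G=g\big[M\rho-(M-x_2)\Delta\big],\qquad \Delta=\rho-\frac{e^{\lambda y_1}}{1+e^{\lambda y_1}} .
$$

The quantity $\Delta$ involves neither $y_2$ nor $z$, and $\partial G/\partial z$ has the sign of $\Delta$. Since $0\le G\le Mg<B_A$, every best response of $A$ is interior to its feasible set.

*No best response of $A$ to $z=0$ has $\Delta=0$.* At such a best response, changing $y_2$ would leave $G$ unchanged, so $y_2=0$. The payoff $U_A$ is $C^2$ because $\tau>1$, and at this point

$$
\frac{\partial^2U_A}{\partial y_2^2}=0,\qquad \frac{\partial^2U_A}{\partial y_1\partial y_2}=g\,\frac{\partial\Delta}{\partial y_1}\frac{\partial x_2}{\partial y_2}\ne0 .
$$

The Hessian has negative determinant, which is impossible at an interior maximum.

*Choice of $\rho$.* Let $J_+$ be the set of $\rho\in[0,1]$ for which some best response to $z=0$ has $\Delta\ge0$. Define $J_-$ likewise with $\Delta\le0$. These sets cover $[0,1]$ and are closed by the maximum theorem. Also $0\in J_-\setminus J_+$ and $1\in J_+\setminus J_-$. By connectedness they share a point $\rho\in(0,1)$, which we now fix. By the previous step, $A$ has best responses $y^\uparrow$ and $y^\downarrow$ to $z=0$ with $\Delta>0$ and $\Delta<0$, respectively.

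*Nonexistence.* Suppose $(y,z)$ is an MME. If $\Delta=0$ at $y$, then $B$ chooses $z=0$, contrary to the first step. If $\Delta>0$, then $\partial G/\partial z>0$, and $B$ chooses $z<0$ because its marginal cost at zero vanishes. But then

$$
U_A(y,z)<U_A(y,0)\le U_A(y^\downarrow,0)<U_A(y^\downarrow,z),
$$

so $A$ deviates. If $\Delta<0$, then $z>0$, and the same chain holds with $y^\uparrow$. ∎

A limit of equilibria is an equilibrium, so nonexistence persists under small changes in the stakes and importances. The low-gain theorem of [1] therefore has no extension to any $\tau>1$, although these costs are strictly convex.

As $\tau\to\infty$, effort becomes free inside the unit box and infeasible outside it. That limiting quota is safe at every gain by Corollary 1. For $d\ge2$, the guarantee thus fails at every gain for each finite $\tau>1$ and holds at every gain in the limit.

## VI. NUMERICAL OBSERVATIONS

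For quadratic costs, (8) reduces to minimizing $s^2+\big(1-s^2/(1-s)\big)^2$ over $0\le s\le(\sqrt5-1)/2$. The minimum is about $0.3698$, near $s=0.597$, so $\theta(1)\approx0.608$. With equal unit costs and $d\ge2$, the quadratic schedule is safe exactly when $\lambda^2B/c\le\theta(1)^2\approx0.37$.

The six-event instance of [1] has unit costs, one eligible event per agent, and largest budget $8$. Table I evaluates Theorem 3 at that budget.

**Table I.** Critical gains for $B=8$ and $c=1$, beside the design gains reported in [1].

| $\tau$ | Design gain | Power, $d=1$ | Power, $d\ge2$ | Tokens, $d\ge2$ |
|---|---|---|---|---|
| 0 | 0.014 | 0 | 0 | 0 |
| 1 | 0.117 | 0.354 | 0.215 | 0.500 |
| 4 | 0.120 | 2.639 | 0 | 3.031 |

At $\tau=1$, the curvature bound of [1] covers $\lambda\le0.0163$ for the stakes of that instance, and it also gives uniqueness. Our results give existence up to about $0.354$, for any stakes and any number of agents with budgets at most $8$.

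The design with $\tau=4$ has the smallest mismatch reported in [1]. It is safe while each agent acts on a single event, and it loses the guarantee when agents may act on two. Issuing the same budgets as tokens restores it.

## VII. CONCLUSIONS

Among continuous convex schedules with compact feasible sets, a pure equilibrium is guaranteed in every memory market exactly when cost is convex in relative weights for every choice of reference event. The guarantee holds up to a critical gain, which is infinite only for tropically convex quotas. For power schedules with equal unit costs and at least two eligible events, quadratic cost is the steepest that is safe at some positive gain. These results concern existence and do not give uniqueness or convergence of learning. The exact condition for nonconvex schedules, and for markets in which every agent can act on every event, remains open.
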